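# A short proof of finite termination for the Wolfe line search in vector optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Lucambio Pérez and Prudente introduced a line search algorithm for the strong Wolfe conditions in vector optimization. For continuously differentiable objectives and polyhedral ordering cones, they proved that it stops after finitely many iterations, provided that its scalar inner solver does. We give a shorter, direct proof under the same hypotheses. Reading the sufficient decrease condition as a bound on the average of the derivative, we show that every iteration of the selection phase lowers the trial step-size by a fixed amount. The argument also bounds the number of outer iterations. It applies unchanged to non-polyhedral cones, as long as the tests of the algorithm are evaluated exactly.

**Keywords:** line search algorithm; Wolfe conditions; vector optimization; finite termination.

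**Mathematics Subject Classification:** 90C29, 65K05

## 1 Introduction

A vector optimization problem asks for the minimization of a map $F:\mathbb R^n\to\mathbb R^m$ in the order defined by a convex cone $K$. The choice $K=\mathbb R^m_+$ gives multiobjective optimization. Several classical descent methods have counterparts in this setting, among them steepest descent [1, 5], conjugate gradient [6, 8] and quasi-Newton methods [12]. The last two families rely on the vector Wolfe conditions introduced in [6].

For scalar functions, strong Wolfe step-sizes are commonly computed by the algorithm of Moré and Thuente [9], and evaluation bounds for a bisection-based search appear in [2]. For vector functions and polyhedral cones, Lucambio Pérez and Prudente [7] reduced the task to a sequence of scalar searches. Their main result [7, Theorem 2] states that this sequence is finite, and theirs is the only proof of it that we know. After two lemmas and a separate well-definedness theorem, it takes the limit of a hypothetical infinite run. It then distinguishes whether this limit is zero and which of two tests holds infinitely often, and in each case it extracts a subsequence along which the same scalar function is used. The extension of the algorithm to other cones was left open in [7]. For such cones, the existence of Wolfe step-sizes under lower-bound assumptions was addressed later in [3, 8, 13], but these existence results do not supply a line search procedure.

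Here we prove the theorem by a single estimate. The two tests that reject a step-size as too long concern the derivative and its average, so one modulus of continuity controls both. It follows that each scalar search moves the trial step-size to the left by more than a fixed $\eta>0$. The limit, the subsequences, the cases and the lemma on small step-sizes all disappear. Since no index has to recur, the cone need not be polyhedral. We use no result from [7].

The ingredients have precedents. The algorithm is that of [7], as are two observations used below: the tighter parameters of the inner solver force termination, and the output of that solver is never too short. Expressing sufficient decrease through a difference quotient goes back to Goldstein [4]; see also [10]. Lemma 1 selects the first point at which the derivative reaches a prescribed level. This is the Curry–Altman rule [11], and the same argument is used for vector problems in [8, Proposition 2.3]. Moduli of continuity are also a classical tool in step-size analysis [11, Chapter 14]. Our contribution is the separation estimate of Lemma 2 and the proof and bounds that follow from it.

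Section 2 recalls the vector Wolfe conditions. Section 3 states the algorithm, proves the theorem and draws two consequences. Section 4 contains closing comments.

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $JF$ for the Jacobian of $F$. A sequence with a single term counts as monotone.

## 2 Preliminaries

Let $K\subset\mathbb R^m$ be a closed, convex, pointed cone with non-empty interior, and write $u\preceq_K v$ when $v-u\in K$. Fix a compact set $C\subset\mathbb R^m\setminus\{0\}$ whose convex conic hull is the dual cone
$$K^*=\{w:\langle w,y\rangle\ge0\text{ for all }y\in K\}.$$
Then $y\in K$ if and only if $\langle w,y\rangle\ge0$ for all $w\in C$. The set $C$ can be chosen finite when $K$ is polyhedral.

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. Following [5], put
$$f(x,d):=\max\{\langle w,JF(x)d\rangle:w\in C\},$$
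and call $d$ a $K$-descent direction at $x$ if $f(x,d)<0$. Take $0<\rho<\sigma<1$ and $e\in K$ with $0<\langle w,e\rangle\le1$ for all $w\in C$. The strong Wolfe conditions of [6] for a step-size $\alpha>0$ along such a direction are
$$F(x+\alpha d)\preceq_K F(x)+\rho\alpha f(x,d)e,\qquad |f(x+\alpha d,d)|\le\sigma|f(x,d)|.\tag{1}$$

## 3 The Wolfe line search algorithm and its termination

Throughout this section, $F$ is continuously differentiable and $d$ is a $K$-descent direction at $x$. Write $C=\{w_i:i\in\mathcal I\}$. The set $\mathcal I$ is finite in [7], but we do not need this. Define
$$\phi_i(\alpha):=\langle w_i,F(x+\alpha d)\rangle,\qquad \theta:=\max_{i\in\mathcal I}\phi_i'(0)=f(x,d)<0.$$
For $\alpha>0$, the *mean slope* of $\phi_i$ is
$$s_i(\alpha):=\frac{\phi_i(\alpha)-\phi_i(0)}{\alpha}=\int_0^1\phi_i'(t\alpha)\,dt.\tag{2}$$

We call $\alpha>0$ *acceptable* if
$$s_i(\alpha)\le\rho\theta\ \text{ for all }i\in\mathcal I\qquad\text{and}\qquad\Big|\max_{i\in\mathcal I}\phi_i'(\alpha)\Big|\le-\sigma\theta.\tag{3}$$
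An acceptable step-size satisfies (1), because $\rho\theta\le\rho\theta\langle w_i,e\rangle$ and $\max_i\phi_i'(\alpha)=f(x+\alpha d,d)$. We call $\alpha$ *short* if
$$s_i(\alpha)\le\rho\theta\quad\text{and}\quad\phi_i'(\alpha)<\sigma\theta\qquad\text{for all }i\in\mathcal I.\tag{4}$$
We call it *long for $i$* if
$$s_i(\alpha)>\rho\theta\quad\text{or}\quad\phi_i'(\alpha)>-\sigma\theta,\tag{5}$$
and *long* if it is long for some $i\in\mathcal I$.

Every $\alpha>0$ is of exactly one of these three types. Indeed, "not long" means that $s_i(\alpha)\le\rho\theta$ for all $i$ and $\max_i\phi_i'(\alpha)\le-\sigma\theta$. Such an $\alpha$ is acceptable when this maximum is at least $\sigma\theta$, and short otherwise.

The inner solver works with one index $i$ and with tighter parameters $\bar\rho,\bar\sigma$. It looks for $\alpha$ such that
$$s_i(\alpha)\le\bar\rho\theta\quad\text{and}\quad|\phi_i'(\alpha)|\le-\bar\sigma\theta.\tag{6}$$
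After the inequalities for $s_i$ are multiplied by $\alpha$, conditions (3)–(6) become conditions (9)–(12) of [7]. Thus the following is exactly the algorithm of that paper.

---

**Algorithm 1** (Lucambio Pérez and Prudente [7])

The data are $0<\rho<\bar\rho<\bar\sigma<\sigma<1$, $\delta>1$ and $\alpha_{\max}>0$.

**Step 0.** Pick $\alpha_0\in(0,\alpha_{\max})$. Put $k\leftarrow0$ and `brackt` $\leftarrow$ `false`.

**Step 1.** If $\alpha_k$ is acceptable, return it (*convergence*). If $\alpha_k$ is short and equals $\alpha_{\max}$, return it (*warning*).

**Step 2.** If $\alpha_k$ is long, pick any index $i_k$ for which it is long. Put `brackt` $\leftarrow$ `true` and $\alpha_{\max}\leftarrow\alpha_k$. Call the inner solver to obtain $\alpha_{k+1}\in(0,\alpha_k)$ satisfying (6) with $i=i_k$.

**Step 3.** If `brackt` is `false`, pick $\alpha_{k+1}\in[\min\{\delta\alpha_k,\alpha_{\max}\},\alpha_{\max}]$.

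**Step 4.** Increase $k$ by one and return to Step 1.

---

We say that Step 2 or Step 3 is *executed* when its test holds. Outside the algorithm, $\alpha_{\max}$ always denotes the input value. The inner solver has the *finite termination property* if it returns a solution in finitely many inner steps whenever the subproblem of Step 2 has one.

The first lemma shows that the subproblem always has a solution.

**Lemma 1.** *If $\beta>0$ is long for $i$, then some $\alpha\in(0,\beta)$ satisfies (6).*

*Proof.* By (2) and $-\sigma\theta>\rho\theta$, either alternative in (5) makes $\phi_i'$ exceed $\rho\theta$ somewhere in $[0,\beta]$. Since $\phi_i'(0)\le\theta<\bar\rho\theta<\rho\theta$, there is a smallest $\alpha\in(0,\beta)$ with $\phi_i'(\alpha)=\bar\rho\theta$. Then $\phi_i'\le\bar\rho\theta$ on $[0,\alpha]$, so $s_i(\alpha)\le\bar\rho\theta$ by (2). Also, $|\phi_i'(\alpha)|=-\bar\rho\theta<-\bar\sigma\theta$. $\square$

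The second lemma shows that all solutions stay away from the rejected step-size. Put
$$\varepsilon:=\min\{\bar\rho-\rho,\ \sigma-\bar\sigma\}\,|\theta|>0.$$
We have $\phi_i'(a)=\langle w_i,JF(x+ad)d\rangle$, where $C$ is bounded and $a\mapsto JF(x+ad)d$ is uniformly continuous on $[0,\alpha_{\max}]$. Hence we can fix $\eta>0$ such that
$$|\phi_i'(a)-\phi_i'(b)|\le\varepsilon\qquad\text{for all }i\in\mathcal I\text{ and }a,b\in[0,\alpha_{\max}]\text{ with }|a-b|\le\eta.\tag{7}$$

**Lemma 2.** *Let $0<\alpha<\beta\le\alpha_{\max}$. If $\alpha$ satisfies (6) for an index $i$ and $\beta$ is long for $i$, then $\beta-\alpha>\eta$.*

*Proof.* If $\beta-\alpha\le\eta$, then $|t\beta-t\alpha|\le\eta$ for every $t\in[0,1]$. Thus (2), (7) and (6) give
$$s_i(\beta)\le s_i(\alpha)+\varepsilon\le\bar\rho\theta+\varepsilon\le\rho\theta,\qquad
\phi_i'(\beta)\le\phi_i'(\alpha)+\varepsilon\le-\bar\sigma\theta+\varepsilon\le-\sigma\theta.$$
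So $\beta$ is not long for $i$. $\square$

We can now prove the main result. For finite $C$, it contains Theorems 1 and 2 of [7].

**Theorem 1.** *Suppose that the inner solver has the finite termination property. Then Algorithm 1 is well defined: each iteration either stops or successfully executes exactly one of Steps 2 and 3. The run is finite and takes one of the following forms:*

1. *the trial step-sizes increase, and the last one is acceptable;*
2. *the trial step-sizes increase, and the last one is $\alpha_{\max}$, returned with a warning;*
3. *the trial step-sizes decrease from some index $k_0$ on, and the last one is acceptable.*

*Moreover, Step 3 is executed at most $\lceil\log_\delta(\alpha_{\max}/\alpha_0)\rceil$ times, and Step 2 fewer than $\alpha_{\max}/\eta$ times.*

*Proof.* Until a long trial appears, Step 2 is not executed and `brackt` is `false`. During this bracketing phase, $\alpha_k$ is acceptable or short. Either it ends the run as in item 1 or 2, or $\alpha_k<\alpha_{\max}$ and Step 3 produces $\alpha_{k+1}\in(\alpha_k,\alpha_{\max}]$. By induction $\alpha_k\ge\min\{\delta^k\alpha_0,\alpha_{\max}\}$, so Step 3 is executed only while $\delta^k\alpha_0<\alpha_{\max}$. Hence, after at most $\lceil\log_\delta(\alpha_{\max}/\alpha_0)\rceil$ executions, the run ends or reaches a first long trial $\alpha_{k_0}\le\alpha_{\max}$.

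Now let $\alpha_k\le\alpha_{\max}$ be a long trial. The algorithm does not stop at Step 1, executes Step 2 and skips Step 3. By Lemma 1 the inner solver returns some $\alpha_{k+1}$, and by Lemma 2,
$$0<\alpha_{k+1}<\alpha_k-\eta.\tag{8}$$
This new trial is not short, since (6) gives $\phi_{i_k}'(\alpha_{k+1})\ge\bar\sigma\theta>\sigma\theta$. Therefore it is either long again or acceptable. By (8), Step 2 can be executed only fewer than $\alpha_{k_0}/\eta$ times in a row, so the run ends as in item 3. $\square$

Under additional hypotheses, the bound for Step 2 takes a more concrete form.

**Corollary 1.** *Suppose that the inner solver has the finite termination property.*

(a) *If every $\phi_i'$ is Lipschitz continuous on $[0,\alpha_{\max}]$ with a common constant $L>0$, then Step 2 is executed fewer than $L\alpha_{\max}/\varepsilon$ times.*

(b) *If $\mathcal I$ has $p$ elements and every $\phi_i$ is convex on $[0,\alpha_{\max}]$, then Step 2 is executed at most $p$ times.*

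*Proof.* For (a), take $\eta=\varepsilon/L$ in (7). For (b), each $\phi_i'$ is nondecreasing, and so is each $s_i$ by (2). By (6), $\alpha_{k+1}$ is not long for $i_k$, and hence neither is any smaller step-size. All later trials are smaller, so no index is picked twice. $\square$

As observed in [7] for finite $C$, a lower bound on the objective excludes the warning once $\alpha_{\max}$ is large. The same holds for every compact $C$.

**Corollary 2.** *Suppose that the inner solver has the finite termination property, and that for one index $i$ we have $\phi_i(\alpha)\ge\phi_{\min}$ for all $\alpha>0$. If*
$$\alpha_{\max}>\frac{\phi_i(0)-\phi_{\min}}{\rho|\theta|},$$
*then Algorithm 1 returns a step-size satisfying the strong Wolfe conditions (1).*

*Proof.* We have $s_i(\alpha_{\max})\ge(\phi_{\min}-\phi_i(0))/\alpha_{\max}>\rho\theta$. Thus $\alpha_{\max}$ is not short, and item 2 of Theorem 1 cannot occur. $\square$

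## 4 Final remarks

Theorem 1 counts outer iterations only. As in [7], termination of the inner solver is a hypothesis. The bounds hold for every choice of $i_k$ and every admissible answer of the solver, and they may be far above the counts seen in practice.

Because the proof allows any compact $C$, it also gives the extension of Algorithm 1 to non-polyhedral cones that was asked for in [7, Section 6]. In that case, classifying a trial step-size $\alpha$ and selecting $i_k$ require maximizing over $w\in C$ the two linear functions $\langle w,F(x+\alpha d)-F(x)\rangle$ and $\langle w,JF(x+\alpha d)d\rangle$. We have assumed that these maximizations, and the one defining $\theta$, are carried out exactly. The effect of solving them only approximately is not studied here.
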